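# ERGODICITY AND RATE OF CONVERGENCE OF THE PERCEPTRON ALGORITHM ON A FINITE NON-SEPARABLE TRAINING SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A perceptron is trained indefinitely on $m$ examples, which are drawn once from a non-separable population in $\mathbb R^d$ and then presented at random. The Perceptron Cycling Theorem says that its weights stay bounded. We show that, with high probability over the sample, they have a unique steady state. It has a density, and it lies within $m^{-c}$ in total variation of the steady state for the whole population. From every initial weight, the Wasserstein distance to the steady state after $n$ iterations is $n^{-m/(2d)+O(1)}$, where the $O(1)$ term is bounded independently of $m$. The result covers Gaussian input vectors in every dimension.

**Keywords and phrases:** single-layer perceptron, non-separable classification, finite training sample, Markov chains, rate of convergence.

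## 1. Introduction

A single-layer perceptron with weight vector $w\in\mathbb R^d$ assigns an input $x$ to one of two classes according to the sign of $w\cdot x$. We replace each input of the second class by its negative. An example is then a single vector $z$, which is classified correctly when $w\cdot z>0$. The algorithm of Rosenblatt [6] becomes

$$W_n=W_{n-1}+\eta Z_n1_{\{W_{n-1}\cdot Z_n\le 0\}},\tag{1.1}$$

where $Z_n$ is the $n$th example presented. After dividing the weights by the learning rate, we may take $\eta=1$.

On a finite, strictly separable set of examples, the algorithm makes finitely many updates. For other finite sets, the classical result is the Perceptron Cycling Theorem (Minsky and Papert [12], Block and Levin [8]): *the difference $|W_n|-|W_0|$ is bounded above by a constant that depends only on the set of examples.* Boundedness leaves open what has been learned. It does not say whether the averaged or voted perceptron of Freund and Schapire [17] has a limit, or whether the initial weight is ever forgotten.

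Burton et al. [13] and Venema [15] approached such questions by treating (1.1) as a Markov chain. In particular, [15] discusses its ergodicity, and the geometric ergodicity of a normalized version with two-dimensional Gaussian inputs. The input law there gives measure zero to hyperplanes through the origin, so a fresh example is needed at every step.

We study the case where a finite training sample is reused. The law of $W_n$ then has finite support, and the usual minorization arguments do not apply. Each update map is a piecewise translation, which is discontinuous and has no local contraction. This also rules out the contraction and monotonicity arguments used for stochastic gradient descent by Dieuleveut et al. [2] and Shirokoff and Zaleski [5].

The closest earlier results concern dimension one. For $d=1$, the process is an oscillating random walk, for which Borovkov [1] and Vysotsky [16] found explicit invariant measures. Sinai [19] and Czudek and Dolgopyat [10] proved mixing for walks generated by one Diophantine rotation of the circle, with smooth position-dependent probabilities. On higher-dimensional tori, Czudek [9] showed that such walks need not have a unique stationary distribution.

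Our main result is Theorem 4.5. For a typical sample $A$ of large size $m$, it gives a unique stationary distribution $\mu_A$ and shows that, from every initial weight and for large $n$,

$$\text{const}\cdot n^{-\frac{m}{2d}+\frac12}\le \mathcal W_1(\text{law of }W_n,\mu_A)\le n^{-\frac m{2d}+C}.$$

Here $\mathcal W_1$ is the Wasserstein distance, and $C$ depends only on the population. Thus reusing the data destroys geometric convergence, and the sample size determines the polynomial rate that replaces it. The steady state itself changes little: $\mu_A$ is close in total variation to the steady state obtained with fresh examples.

The proof studies the integer vector that counts the updates caused by each example. This vector is nearly determined by the order of presentation and the leading digits of the data. If its law is spread over many points, then the remaining digits spread $W_n$ evenly at fine scales. Conversely, evenness at fine scales yields many runs with almost the same endpoint, and exchanging these runs spreads the counts over a longer time. We combine the two statements in an induction on scales. The first uses the idea of averaging over parameters, as in Peres and Solomyak [18]. The second uses a Littlewood–Offord estimate of the type proved by Halász [7].

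## 2. Geometric Ergodicity of the Weight Process for the Population

Throughout, the population law $\nu$ has a bounded density $f$ on $\mathbb R^d$, and

$$\nu\{z:w\cdot z<0\}>0\quad\text{for all }w\ne0,\tag{2.1}$$

$$\int e^{4a_0|z|}\,d\nu(z)<\infty\quad\text{for some }a_0>0,\tag{2.2}$$

$$\int|f(z+u)-f(z)|\,dz\le C|u|\quad\text{for all }u.\tag{2.3}$$

Condition (2.1) is non-separability. All three conditions hold for finite mixtures of non-degenerate normal distributions.

The letters $c,C$ denote positive constants that depend only on $\nu$ and may change from line to line. We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm for densities. The $N(0,\varepsilon^2I)$ density is denoted by $G_\varepsilon$.

The bounded density and (2.2) give, for unit vectors $u$ and real $t$,

$$\nu\{|u\cdot z-t|\le\varepsilon\}\le C\varepsilon^{1/2}.\tag{2.4}$$

By (2.1) and compactness of the sphere, we can fix $\gamma\in(0,1/2)$ such that $\nu\{u\cdot z\le-\gamma\}\ge2\gamma$ for every unit vector $u$.

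**Lemma 2.1.** *Let the inputs be i.i.d. with a law $\pi$ such that $\int e^{a_0|z|}d\pi\le C$ and $\pi\{u\cdot z\le-\gamma\}\ge\gamma$ for all unit $u$. There are $a_1>0$ and $\rho<1$, depending only on these constants, such that $V(w)=e^{a_1|w|}$ satisfies $E_wV(W_1)\le\rho V(w)+C$.*

**Proof.** The increment $Y=|W_1|-|w|$ satisfies $|Y|\le|Z_1|$. Since

$$|w+z|-|w|\le \frac{w\cdot z}{|w|}+\frac{|z|^2}{2|w|},$$

we have $EY\le-\gamma^2+C/|w|$. For small $a_1$, it follows that $Ee^{a_1Y}\le1+a_1EY+Ca_1^2\le\rho<1$ outside a fixed ball. Inside that ball, $E_wV(W_1)$ is bounded. □

The next lemma uses the greedy choice familiar from Steinitz's rearrangement problem.

**Lemma 2.2.** *Let $t=w+y_1+\dots+y_l$. Suppose that $|w+\sum_{j\in S}y_j|>|t|$ for every proper subset $S$ of the indices, including the empty set. Then, starting from $w$, the $y_j$ can be presented in an order in which each causes an update.*

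**Proof.** If $v$ is the current weight and some vectors are unused, then $v\cdot(t-v)<0$. The unused vectors sum to $t-v$, so one of them has negative inner product with $v$. □

Let $P$ be the transition kernel of (1.1) with input law $\nu$.

**Theorem 2.3.** *The kernel $P$ has a unique stationary distribution $\mu$, and*

$$\|P^n(w,\cdot)-\mu\|\le CV(w)e^{-cn},\qquad \|\mu-\mu*G_\varepsilon\|\le C\varepsilon^c.$$

**Proof.** Harris' theorem [11] gives uniqueness and the first bound from the drift inequality of Lemma 2.1, provided that on each ball some power of $P$ is bounded below by a fixed non-zero measure. We verify this condition.

For every $R$, some convolution power $f^{*l}$ has a lower bound $\beta>0$ on the ball $B(0,R+1)$. To see this, restrict $f$ to a ball so large that (2.1) still holds. The Laplace transform of the restriction tends to infinity, so it attains a minimum. Exponential tilting at that minimum gives a bounded, compactly supported density with mean zero. By the local limit theorem [14], its rescaled convolution powers converge uniformly to a normal density. Undoing the tilt gives the lower bound.

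Let $r<1$, $r<|w|\le R$ and $E\subset B(0,r)$. For a non-empty proper subset $S$ of $\{1,\dots,l\}$, the event

$$\Big|w+\sum_{j\in S}Z_j\Big|\le r,\qquad w+\sum_{j\le l}Z_j\in E$$

has probability at most $Cr^d\operatorname{vol}(E)$. Lemma 2.2 and exchangeability give

$$P^l(w,E)\ge\frac{\beta-2^lCr^d}{l!}\operatorname{vol}(E).$$

This is a minorization when $r$ is small. From any given ball, one step leads into the annulus $r<|w|\le R$ with probability at least $\gamma$, if $R$ is large and $r$ is small. The condition follows.

For the second bound, put $p(x)=\nu\{x\cdot z\le0\}\ge2\gamma$. Stationarity shows that $\mu$ has density $g/p$, where

$$g(x)=\int f(x-w)1_{\{w\cdot(x-w)\le0\}}\,d\mu(w).$$

The function $g$ is bounded, and $\|g(\cdot+u)-g\|\le C|u|^{1/2}$ by (2.3) and (2.4). Also, (2.2) and (2.4) give $|p(x+u)-p(x)|\le C(|u|/|x|)^{1/3}$. Treating $|x|\le|u|^{1/2}$ separately, we find that translation by $u$ changes $g/p$ by at most $C|u|^{1/6}$ in $L^1$. □

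## 3. Regularity of the Weight Process for a Finite Sample

Let $z_1,\dots,z_m$ be independent with law $\nu$, and let $A$ be the matrix with these columns. We always assume that $m$ is sufficiently large in terms of $\nu$. Given $A$, we run (1.1) with $Z_n=z_{I_n}$, where the $I_n$ are independent and uniform on $\{1,\dots,m\}$. The transition kernel is denoted by $P_A$, and $P_w$ denotes probability for the run started at $w$.

Let $N_n\in\mathbb Z^m$ count the updates caused by each example up to time $n$, so that

$$W_n=W_0+AN_n.$$

Let $S_k$ be the count vector of $k$ independent uniform indices, and put $M=\max_i|z_i|$. A *dyadic* number means $2^{-j}$ with $j$ a non-negative integer.

**Lemma 3.1.** *With probability at least $1-Cm^{-2}$, the sample has the following properties.*

- (S1) *For every unit vector $u$, at least $\gamma m$ indices satisfy $u\cdot z_i\le-\gamma$.*
- (S2) *We have $m^{-1}\sum_ie^{a_0|z_i|}\le C$, and hence $M\le C\log m$.*
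- (S3) *Any $d$ columns of $A$ form a matrix with least singular value at least $m^{-C}$.*
- (S4) *For all $i,k\le m$, $t\in\mathbb R$ and $0<\varepsilon\le1$, the probability over $S_k$ that $|z_i\cdot AS_k-t|\le\varepsilon$ is at most $(k/m)^{k/2}+m^3\varepsilon^{1/6}$.*

**Proof.** Property (S1) follows from the Vapnik–Chervonenkis inequality for half-spaces, and (S2) from a fourth moment bound. For (S3), apply (2.4) to the distance from one column to the span of $d-1$ others, and take a union bound.

Let $S_k'$ be an independent copy of $S_k$. The square of the probability in (S4) is at most

$$(k/m)^k+\Pr\big(S_k\ne S_k',\ |z_i\cdot A(S_k-S_k')|\le2\varepsilon\big).$$

Distinct count vectors with the same total differ in some coordinate $j\ne i$. Integrating over $z_j$ first, we see that the last term has mean at most $C\varepsilon^{1/2}E|z_i|^{-1/2}\le C\varepsilon^{1/2}$. By Markov's inequality, it is at most $m^4\varepsilon^{1/3}$ for all $i,k$ and dyadic $\varepsilon$, except with probability $Cm^{-2}$. Rounding $\varepsilon$ upward proves (S4). □

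**Definition 3.2.** Put

$$\alpha_w(n)=\max_NP_w(N_n=N),\qquad \theta_w(n,\varepsilon)=\max_iP_w(|W_n\cdot z_i|\le\varepsilon).$$

Omitting $w$ means taking the supremum over $\mathbb R^d$. A set $\mathcal K$ is *invariant* if no update leads out of it, and then $\alpha_{\mathcal K}=\sup_{w\in\mathcal K}\alpha_w$.

Let $F=(\mathbb Z/2\mathbb Z)^m$, and let $\Pi_n(w)$ be the law of $(W_n,N_n\bmod2)$. For a function $g$ on $\mathbb R^d\times F$ and $0\le D\le m$, put

$$\|g\|_{(D)}=\int\max_{E\subset F,\ |E|\le2^D}\ \sum_{\varphi\in E}|g(x,\varphi)|\,dx.$$

Convolutions act on the first variable, and $\Delta_\varepsilon=G_\varepsilon-G_{2\varepsilon}$.

By the Markov property, $\alpha_{\mathcal K}$ and $\theta$ are non-increasing in $n$. The norm $\|\cdot\|_{(D)}$ is invariant under translations of both variables. It is at most the $L^1$ norm, with equality for $D=m$.

We first record two bounds for short times. By (S1), fewer than $k$ updates occur in $n$ steps with probability at most $e^{k-\gamma n/2}$. Given the earlier updates, the count vector of the next $k$ updates has law at most $\gamma^{-k}$ times that of $S_k$. Summing over the possible total numbers of updates gives

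$$P_w(N_n\equiv\varphi\bmod2)\le e^{k-\gamma n/2}+n\gamma^{-k}(k/m)^{k/2},\tag{3.1}$$

$$\theta(n,\varepsilon)\le e^{k-\gamma n/2}+n\gamma^{-k}\big((k/m)^{k/2}+m^3\varepsilon^{1/6}\big).\tag{3.2}$$

For (3.1), we used Fourier inversion on $F$. It bounds $\Pr(S_k\equiv\varphi)$ by the $k$th absolute moment of an average of $m$ random signs, which is at most $(k/m)^{k/2}$.

Taking $k=10$ in (3.2), we find an integer $C_0$, depending only on $\gamma$, such that

$$\sum_{0\le t<m}\theta(t,m^{-48})\le C_0-1.\tag{3.3}$$

Fix $\kappa=1/(4C_0)$ and $L=100/\kappa$. In a run of length $n$, call step $t+1$ *doubtful* if $|W_t\cdot z_{I_{t+1}}|\le n^{-L}$. Let $J_n$ be the number of distinct pairs $(N_t,I_{t+1})$ at doubtful steps.

Suppose that the inner products $(w+AN)\cdot z_i$ are known only through approximations $s(N,i)$, with error at most $n^{-L}/2$. The *guessing chain* imitates the counts as follows. If $|s(N,i)|>n^{-L}/2$, it decides whether to update from the sign of $s(N,i)$. Otherwise, it follows a fair coin attached once and for all to the pair $(N,i)$. For each sequence of indices, it reproduces the true counts with probability at least $2^{-J_n}$.

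**Lemma 3.3.** *There are integers $b\ge10(L+d)$ and $C_1\ge b$, depending only on $\nu$, with the following property. Put $n_0=m^{C_1}$. With probability at least $1-Cm^{-2}$, statements* (a) *and* (b) *hold for all $n\ge n_0$, $w\in\mathbb R^d$ and $2^{-n}\le\varepsilon\le1$.*

(a) *For $\lambda\ge1$ and integers $1\le p\le m$,*

$$\theta_w(n,\varepsilon)\le P_w(4^{J_n}>\lambda)+\lambda\Big[4(n+1)^p\alpha_w(n)+(n^b\varepsilon)^{p/(p+1)}\Big].$$

(b) *There is a sub-probability measure $\sigma$ on $B(w,n^2/2)\times F$ such that $\|\Pi_n(w)-\sigma\|\le2P_w(J_n\ge1)$ and, for dyadic $\varepsilon$,*

$$\|\sigma*\Delta_\varepsilon\|_{L^2}^2\le n^b\big(\alpha_w(n)\varepsilon^{-d}+\varepsilon^4\big).$$

*The same $L^2$ bound holds for the marginal of $\sigma$ on $\mathbb R^d$.*

**Proof.** Fix $n$ and put $\delta=n^{-L-5}$. Let $A'$ be a sample from $\nu$, and let $\Gamma$ be an independent matrix of standard normal variables. By (2.3), the laws of $A$ and $A'+\delta\Gamma$ differ by at most $Cm\delta$. We may therefore take $A=A'+\delta\Gamma$ and show that the statements fail, on (S2) and (S3), with probability $O(n^{-4})$. These errors can be summed over $n\ge n_0$. Outside a negligible event, all columns of $\Gamma$ have length at most $n$.

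*Reduction to finitely many starting points.* Given $w$, consider the polyhedron of vectors $v$ such that

- $v\cdot z_i=w\cdot z_i$ whenever $|w\cdot z_i|<n^2$;
- $\operatorname{sign}(w\cdot z_i)\,v\cdot z_i\ge n^2$ for all other $i$.

It contains $w$ and contains no line, so it has a vertex $v$. By (S3), $|v|\le n^3$ if $C_1$ is large. Since $nM^2+1<n^2$, runs from $v$ and $w$ have the same counts, doubtful steps and events $|W_n\cdot z_i|\le\varepsilon$. Hence we may assume $|w|\le n^3$.

Choose a fixed $\delta$-net of this ball with at most $n^{(L+9)d}$ points, and let $y$ be a net point nearest to $w$. For $|N|_1\le n$, the numbers $s(N,i)=(y+A'N)\cdot z_i'$ approximate the true inner products within $4n^4\delta\le n^{-L}/2$. Let $Q$ be the law at time $n$ of the resulting guessing chain. For dyadic $a\ge2^{-n}$, put

$$q(N)=\min(Q(N),a).$$

For fixed $y$ and $a$, these weights are independent of $\Gamma$.

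Since $\alpha_w(n)\ge(n+1)^{-m}\ge2^{-n}$, one such $a$ lies in $[\alpha_w(n),2\alpha_w(n)]$. For this choice,

$$P_w(N_n=N,\ 4^{J_n}\le\lambda)\le\lambda q(N).\tag{3.4}$$

Taking $\lambda=1$ shows that $q$ differs from the law of $N_n$ by at most $2P_w(J_n\ge1)$. Let $\sigma$ be the image of $q$ under $N\mapsto(w+AN,N\bmod2)$.

*Averaging over $\Gamma$.* Fix $y,a$ and a dyadic $\varepsilon$. Expand $\|\sigma*\Delta_\varepsilon\|_{L^2}^2$, which does not depend on the shift $w$, as a sum over pairs $N,N'$. The diagonal contributes at most $a\varepsilon^{-d}$. For $N\ne N'$,

$$\big|E_\Gamma e^{\mathrm i\xi\cdot A(N-N')}\big|\le e^{-\delta^2|\xi|^2/2}.$$

Also $|\widehat\Delta_\varepsilon(\xi)|\le2\varepsilon^2|\xi|^2$. Plancherel's formula gives

$$E_\Gamma\|\sigma*\Delta_\varepsilon\|_{L^2}^2\le a\varepsilon^{-d}+C\varepsilon^4\delta^{-d-4}.\tag{3.5}$$

The same calculation applies to the marginal.

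Now fix $i$ and $p$ as well. Let $T$ be the $q^{\otimes(p+1)}$-mass of tuples $(N^0,\dots,N^p)$ such that $e_i,N^1-N^0,\dots,N^p-N^0$ are linearly independent and

$$|z_i\cdot A(N^j-N^0)|\le2\varepsilon\qquad(1\le j\le p).$$

Given $A'$ and the $i$th column of $\Gamma$, these $p$ inner products are jointly normal. Their covariance matrix is $\delta^2|z_i|^2$ times a non-singular integer Gram matrix, whose determinant is at least one. Thus

$$E_\Gamma\big[T;\ |z_i|\ge1/n\big]\le(2\varepsilon n/\delta)^p.\tag{3.6}$$

The condition $|z_i|\ge1/n$ follows from (S3).

There are at most $n^{(L+9)d+4}$ choices of $(y,a,\varepsilon,i,p)$. By Markov's inequality, except with probability $O(n^{-4})$, all the quantities in (3.5) and (3.6) are at most $n^{(L+9)d+8}$ times the stated bounds. This proves (b) for large $b$.

For (a), let $X$ be the $q$-mass of $\{N:|(w+AN)\cdot z_i|\le\varepsilon\}$. An affine subspace of dimension at most $p$ contains at most $(n+1)^p$ points of $\{0,\dots,n\}^m$. If $X>2(n+1)^pa$, then choosing $N^0,\dots,N^p$ successively gives $T\ge X(X/2)^p$. For large $b$, we conclude that

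$$X\le2(n+1)^pa+(n^b\varepsilon)^{p/(p+1)}.$$

Now use (3.4). Rounding a general $\varepsilon$ up to a dyadic one is absorbed by increasing $b$. □

From now on, the sample satisfies the conclusions of Lemmas 3.1 and 3.3.

**Corollary 3.4.** *Let $\mathcal K$ be invariant, let $s\ge\max(n_0,2^D)$, and let $\varepsilon\le s^{-b}$ be dyadic. Suppose that*

$$\alpha_{\mathcal K}(s)\le s^{-2b}\varepsilon^d,\qquad\theta(s,s^{-L})\le3s^{-5}.$$

*Then, for $w\in\mathcal K$ and $n\ge2s$, both $\|\Pi_n(w)*\Delta_\varepsilon\|_{(D)}$ and $\|P_A^n(w,\cdot)*\Delta_\varepsilon\|$ are at most $1/s$.*

**Proof.** The first assumption implies $\varepsilon\ge2^{-s}$. Apply Lemma 3.3(b) to the last $s$ steps, conditionally on the earlier ones. Those steps include a doubtful step with probability at most $s\theta(s,s^{-L})\le3s^{-4}$.

For each measure $\sigma$, use the Cauchy–Schwarz inequality on the concentric ball of radius $s^2$. Outside that ball, the Gaussian tails contribute at most $e^{-s}$. Each norm is therefore at most

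$$12s^{-4}+(Cs^{2d}2^D)^{1/2}(2s^{-b})^{1/2}+e^{-s}\le1/s.\qquad\square$$

The next lemma goes in the opposite direction. If a precise observation of the weight leaves the parity of the counts uncertain, then the counts spread out over longer times.

**Lemma 3.5.** *Let $n\ge n_0$, $1\le\ell\le n$, $n'=\lfloor n/\ell\rfloor$ and $1\le D\le m$. Let $\varepsilon$ be the largest dyadic number not exceeding $n^{-L-3}$. Suppose that*

$$\sup_wP_w(4^{J_n}>\lambda)\le2\lambda^{-\kappa}\quad\text{for all }\lambda\ge1.\tag{3.7}$$

*Let $\mathcal K$ be invariant, and suppose that*

$$\|\Pi_\ell(y)*G_\varepsilon\|_{(D-1)}\le2/3\tag{3.8}$$

*for every $y$ within distance one of $\mathcal K$. Then, for $\lambda\ge1$,*

$$\alpha_{\mathcal K}(n)\le\sup_wP_w(4^{J_n}>\lambda)+n(1-\gamma)^\ell+2\lambda\Big[e^{-cn'}+(cn'/D)^{-D/2}\Big].$$

**Proof.** Let $Q_y$ be the law of the counts after $\ell$ steps of the guessing chain with $s(N,i)=(y+AN)\cdot z_i$ and threshold $n^{-L}/2$. Let $\widetilde Q_y$ be the corresponding law of position and parity.

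Choose $\lambda_0$ with $2\lambda_0^{-\kappa}=1/6$. By (3.7), $\lambda_0\widetilde Q_y$ dominates a part of $\Pi_\ell(y)$ of mass at least $5/6$. Bounding the norm of the remainder by its mass, we obtain

$$\|\widetilde Q_y*G_\varepsilon\|_{(D-1)}\le\frac{2}{3\lambda_0}+1-\frac5{6\lambda_0}=1-c.\tag{3.9}$$

Fix $w\in\mathcal K$ and define an auxiliary process of $n'$ blocks, with $Y_0=w$. In block $j$, draw $U_j$ from $Q_{Y_{j-1}}$, using new coins, and put

$$Y_j=Y_{j-1}+AU_j+\varepsilon g_j,$$

where the $g_j$ are independent standard normal vectors. If $Y_j$ is farther than one from $\mathcal K$, start the next block from $w$ instead.

With probability at least $1/2$, we have $\sum_j|g_j|\le n^2$. The accumulated noise then changes each inner product by at most $n^{-L}/2$. Consider a true run with an update in every block. Each pair $(N,i)$ occurs in at most two blocks. With the same indices, the auxiliary process therefore reproduces the true counts with probability at least $4^{-J_n}/2$. Hence

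$$P_w(N_{n'\ell}=N)\le P_w(4^{J_n}>\lambda)+n(1-\gamma)^\ell+2\lambda\Pr\Big(\sum_jU_j=N\Big).\tag{3.10}$$

We can generate each auxiliary block in another order. First draw $Y_j$. Then draw $U_j'$ and $U_j''$ independently from the conditional law of $U_j$ given the endpoints of the block. Finally, select one of them by a fair coin. These last coins do not affect the $Y_j$.

Put $v_j=U_j'-U_j''$. The integer points of an affine subspace of dimension less than $D$ occupy at most $2^{D-1}$ parity classes. By (3.9), given the preceding blocks, $v_j$ avoids any prescribed linear subspace of dimension less than $D$ with probability at least $c$.

Collect the $v_j$ greedily into disjoint groups of $D$ linearly independent vectors. We may assume that $n'/D$ exceeds a large constant, since otherwise the lemma is trivial. Except with probability $e^{-cn'}$, we obtain $r\ge cn'/D$ complete groups. Condition on everything except the selecting coins. Fourier inversion and Hölder's inequality bound every atom of $\sum_jU_j$ by

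$$\int_{[0,1]^m}\prod_j|\cos(\pi\xi\cdot v_j)|\,d\xi\le\Big(\int_0^1|\cos\pi t|^r\,dt\Big)^D\le r^{-D/2}.$$

Here we used that the variables $\xi\cdot v_j\bmod1$ within one group are independent and uniform. Insert this bound into (3.10), and use $\alpha_{\mathcal K}(n)\le\alpha_{\mathcal K}(n'\ell)$. □

Put $K=b(L+2d+2)$, and let $\varepsilon_0$ be the largest dyadic number not exceeding $n_0^{-b}$.

**Theorem 3.6.** *For all $n\ge m$,*

$$\alpha(n)\le n^{-K},\qquad\theta(n,n^{-Lb})\le n^{-5b}.\tag{3.11}$$

*For all $n\ge n_0$, inequality* (3.7) *holds, and*

$$\theta(t,n^{-L})\le t^{-5}+2n^{-5}\qquad(t\ge m).\tag{3.12}$$

*For $0\le D\le m$, dyadic $\varepsilon\le\max(n_0,2^D)^{-b}$, $n\ge2\varepsilon^{-1/b}$ and all $w$,*

$$\|\Pi_n(w)*\Delta_\varepsilon\|_{(D)}\le2\varepsilon^{1/b},\qquad\|P_A^n(w,\cdot)*\Delta_\varepsilon\|\le2\varepsilon^{1/b}.\tag{3.13}$$

**Proof.** We first derive the other statements from (3.11) at earlier times. For $t\le n^{1/b}$, inequality (3.12) follows from (3.11) at $t$. For larger $t$, it follows by monotonicity from (3.11) at $\lfloor n^{1/b}\rfloor$.

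By (3.3) and (3.12), the expected number of doubtful steps is at most $C_0$ from every starting point. Markov's inequality and the strong Markov property show that at least $2C_0j$ of them occur with probability at most $2^{-j}$. This gives (3.7).

For (3.13), apply Corollary 3.4 with $s=\lfloor\varepsilon^{-1/b}\rfloor$, noting that $\varepsilon\ge s^{-2b}$. This uses (3.11) only up to time $s$.

We now prove (3.11) by induction. For $m\le n\le n_0$, it follows from (3.1) and (3.2) with a sufficiently large constant $k$. Let $n>n_0$, and assume it at all earlier times. Then (3.7) holds at $n$. We will apply Lemma 3.5 with

$$\mathcal K=\mathbb R^d,\qquad\ell=\lfloor\sqrt n\rfloor,\qquad D=20(K+1)/\kappa.$$

Conditioning on all but the last $m$ steps gives

$$\|\Pi_\ell(y)*G_{\varepsilon_0}\|_{(D)}\le Cm^{2d}2^D\varepsilon_0^{-d}\sup_{w,\varphi}P_w(N_m\equiv\varphi)+e^{-m}.$$

Since $\varepsilon_0^{-1}$ is bounded by a fixed power of $m$, this is at most $1/3$, by (3.1) with a large constant $k$.

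Let $\varepsilon$ be as in Lemma 3.5. If $\varepsilon\ge\varepsilon_0$, further smoothing can only reduce the norm. Otherwise, write

$$G_\varepsilon=G_{\varepsilon_0}+\sum_{\varepsilon\le\varepsilon'<\varepsilon_0}\Delta_{\varepsilon'},$$

where the sum is over dyadic $\varepsilon'$. Since $\varepsilon^{-1/b}\le n^{1/4}$, the induction hypothesis makes (3.13) available at time $\ell$ for each term. Their total contribution is at most $C/n_0$. Thus (3.8) holds.

Lemma 3.5 with $\lambda=n^{(K+1)/\kappa}$ now gives $\alpha(n)\le n^{-K}$. Finally, Lemma 3.3(a), with $p=1$ and $\lambda=n^{6b/\kappa}$, gives

$$\theta(n,n^{-Lb})\le2n^{-6b}+n^{6b/\kappa}\big(8n^{1-K}+n^{(b-Lb)/2}\big)\le n^{-5b}.\qquad\square$$

## 4. Ergodicity and Rate of Convergence for a Finite Sample

We need three further properties, which hold for almost every sample. Write $A=(A_1\mid A_2)$, where $A_1$ is $d\times d$, and put

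$$2r_T=\min\{|AN|:N\in\mathbb Z^m,\ 0<|N|_\infty\le T\}.$$

- (G1) We have $z_i\cdot AN\ne0$ for all $i$ and all non-zero $N\in\mathbb Z^m$.
- (G2) No non-trivial integer combination of the rows of $A_1^{-1}A_2$ is an integer vector.
- (G3) We have $\limsup_{T\to\infty}T^{(m-d)/d}r_T>0$.

The first two exclude countably many null sets. For the third, sum the bound $\Pr(|AN|\le r)\le C(r/|N|_\infty)^d$ over $N$. This shows that $\Pr(T^{(m-d)/d}r_T\le t)=O(t^d)$ uniformly in $T$, and Fatou's lemma gives (G3).

Let $\widehat P$ be the transition kernel of position and parity on $\mathbb R^d\times F$. It acts as a contraction on integrable functions, regarded as signed densities.

**Lemma 4.1.** *If $g\in L^1(\mathbb R^d\times F)$ is non-zero and has integral zero, then $\|g\widehat P^k\|<\|g\|$ for some $k$.*

**Proof.** Choose parities $\varphi^\pm$ and sets $S^\pm$ of positive volume such that $\pm g(x,\varphi^\pm)>0$ on $S^\pm$. By (S1), the origin is interior to the convex hull of the sample. Hence $A\omega=0$ for some $\omega\in(0,1)^m$.

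Fix a ball $B$ and a parity $\varphi$. For large $T$, there are at least $c_AT^{m-d}\operatorname{vol}(B)$ vectors $N\in\{0,\dots,T\}^m$ with $N\equiv\varphi$ and $-AN\in B$, where $c_A>0$ does not depend on $B$. Indeed, let the last $m-d$ coordinates $N''$ range, with the prescribed parity, over a cube around the corresponding part of $T\omega$. Take its side to be a small multiple of $T$. By (G2) and Weyl's criterion, $A_1^{-1}A_2N''$ is equidistributed modulo $2\mathbb Z^d$. This gives the stated number of solutions for the first $d$ coordinates. They lie in $[0,T]$ because $A\omega=0$ and the cube is small.

The open balls $B(-AN,r_T)$ are disjoint, so $r_T\to0$. Along a sequence of $T$ given by (G3), those with centers in $B$ fill a fraction of the doubled ball $2B$ that is bounded below independently of $B$.

Apply this to sufficiently small balls centered at density points of $S^+$ and $S^-$. We obtain one $T$ and vectors $N^\pm\equiv\varphi^\pm$ in $\{0,\dots,T\}^m$ such that $S^\pm$ fills more than half of $B(-AN^\pm,r_T)$. Thus, for $t$ in a subset of $B(0,r_T)$ of positive volume,

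$$t-AN^+\in S^+,\qquad t-AN^-\in S^-.$$

For $0<|N|_\infty\le T$, we have $|t-AN|>|t|$. By Lemma 2.2, both states $(t-AN^\pm,\varphi^\pm)$ can reach $(t,0)$. By (S1), the chain can wait at any $t\ne0$. Both therefore reach $(t,0)$ in exactly $k=mT$ steps with probability at least $m^{-k}$. The images of the positive and negative parts of $g$ overlap, which proves the lemma. □

Let $\mathcal K_R$ be the set of weights reachable from $B(0,R)$. It is invariant, and it is bounded by the Perceptron Cycling Theorem. Write $\alpha_R=\alpha_{\mathcal K_R}$. In the rest of this section, how large $n$ must be may depend on $A$ and $R$.

**Lemma 4.2.** *The kernel $P_A$ has a unique stationary distribution $\mu_A$, which has bounded support and a density. For every $R$,*

$$\big\|\big(\widehat P^n((w,\varphi),\cdot)-\widehat P^n((w',\varphi'),\cdot)\big)*G_\varepsilon\big\|\longrightarrow0\tag{4.1}$$

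*as $n\to\infty$, uniformly over $w,w'\in B(0,R)$, $\varphi,\varphi'\in F$, and dyadic $\varepsilon$ such that $\varepsilon^d\ge n^{2b}\alpha_R(\lfloor n/2\rfloor)$.*

**Proof.** Let $\sigma$ be a weak limit of laws $\widehat P^{n_j}((w_j,\varphi_j),\cdot)$, where $n_j\to\infty$ and $w_j\in B(0,R)$. By (3.13) with $D=m$, we have $\|\sigma*\Delta_\varepsilon\|\le2\varepsilon^{1/b}$ for all small dyadic $\varepsilon$. Summation shows that $\sigma$ has a density and that $\|\sigma-\sigma*G_\varepsilon\|\le C\varepsilon^{1/b}$. Since their supports lie in one compact set, these limits form a relatively compact subset of $L^1$.

We now use a compactness argument in the spirit of Lasota et al. [3]. Let $\Omega$ be the set of weak limits, as $n\to\infty$, of the unsmoothed differences in (4.1). It is closed by a diagonal argument, and so it is compact in $L^1$.

For each $k$, we have $\Omega\subset\Omega\widehat P^k$. To see this, pass to a subsequence along which both laws at time $n_j-k$ converge. Their limits have densities, and $\widehat P^k$ maps continuous functions to functions that are continuous off finitely many hyperplanes. We can therefore pass to the limit.

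Suppose that $\beta=\max_{g\in\Omega}\|g\|>0$. By Lemma 4.1, the increasing open sets $\{g:\|g\widehat P^k\|<\beta\}$ cover $\Omega$. One of them contains $\Omega$, contradicting $\Omega\subset\Omega\widehat P^k$. Hence $\Omega=\{0\}$. This proves (4.1) for each fixed dyadic $\varepsilon_*$, and thus uniformly for $\varepsilon\ge\varepsilon_*$.

For smaller $\varepsilon$, apply Corollary 3.4 to each dyadic $\varepsilon'\in[\varepsilon,\varepsilon_*)$, with

$$s=\min\big(\lfloor(\varepsilon')^{-1/b}\rfloor,\lfloor n/2\rfloor\big).$$

There are at most $Cm\log n$ such scales. Their total contribution is at most $C\varepsilon_*^{1/b}+Cm(\log n)/n$. Letting $n\to\infty$ and then $\varepsilon_*\to0$ proves (4.1).

By (3.13), a weak limit of Cesàro averages of $P_A^n(w,\cdot)$ also has a density. It gives no mass to the discontinuities of $P_A$, so it is stationary. By Lemma 2.1, every run enters a fixed ball almost surely. The Cycling Theorem then shows that all stationary distributions have bounded support. Uniqueness follows from (4.1). □

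We can now repeat the argument of Section 3 with all $m$ directions in place of a fixed number.

**Lemma 4.3.** *For every $R$ and all large $n$,*

$$\alpha_R(n)\le n^{-m/2+C}.\tag{4.2}$$

*For all sufficiently small $\varepsilon$, depending on $A$, and all $i$,*

$$\mu_A\{|w\cdot z_i|\le\varepsilon\}\le\varepsilon^{1-C/m}.\tag{4.3}$$

**Proof.** We first show that, for large $n$,

$$\sup_wP_w(4^{J_n}>n)\le n^{-m}.\tag{4.4}$$

Fix $T\ge m$. By (G1), for large $n$ we have $|z_i\cdot AN|>2n^{-L}$ whenever $0<|N|_1\le T$. Two visits to the slab $|w\cdot z_i|\le n^{-L}$ with different counts are therefore more than $T$ steps apart. By (3.12), the probability of such a return within $n$ steps is at most $1/T$.

The slab is thus visited at more than $j$ distinct count vectors with probability at most $T^{-j}$. Consequently, $P_w(J_n>mj)\le mT^{-j}$. Taking $T=4^{2m^2}$ proves (4.4).

Apply Lemma 3.5 with $\mathcal K=\mathcal K_R$, $D=m$ and $\lambda=n$. Suppose that (4.1) applies at time $\ell$ and at the scale $\varepsilon$ of that lemma, on a ball containing the unit neighborhood of $\mathcal K_R$. Averaging over $\varphi'$ shows that $\Pi_\ell(y)*G_\varepsilon$ is within $o(1)$ of a probability density that is uniform in the parity. Such a density has $(m-1)$-norm $1/2$, so (3.8) holds.

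By (3.11), we may take $\ell=\lfloor\sqrt n\rfloor$. This gives $\alpha_R(n)\le n^{-m/5}$ for every $R$ and large $n$. With this improved bound, (4.1) also applies to

$$\ell=\lfloor n^{10d(L+4)/m}\rfloor.$$

A second application of Lemma 3.5 gives (4.2).

For (4.3), take $n=\lceil\varepsilon^{-4/m}\rceil$, $p=\lfloor m/8\rfloor$ and $\lambda=n$ in Lemma 3.3(a), and integrate over $w$ with law $\mu_A$. The slab has measure at most

$$n^{-m}+n\Big[4(n+1)^{m/8}n^{-m/2+C}+n^b\varepsilon^{1-8/m}\Big]\le\varepsilon^{1-C/m}.\qquad\square$$

The last lemma compares the sample with the population over a short time. Put $h=\lfloor(\log m)/4\rfloor$, and fix an $\varepsilon_0^2$-net $\mathcal Y$ of $B(0,m)$ with at most $m^C$ points.

**Lemma 4.4.** *With probability at least $1-m^{-2}$ over the sample,*

$$\big\|\big(P_A^h(y,\cdot)-P^h(y,\cdot)\big)*G_{\varepsilon_0}\big\|\le m^{-c}\quad\text{for all }y\in\mathcal Y.$$

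**Proof.** Fix $y$, and call the norm $\Phi$. For an ordered list $I$ of $h$ distinct indices, let $W(I)$ be the weight obtained by presenting them from $y$. Put $g_I=G_{\varepsilon_0}(\cdot-W(I))$ if this run has at least $\gamma h$ updates and $|W(I)-y|\le h^2$. Otherwise, put $g_I=0$. Let $\bar g$ be the average over $I$.

For a fixed list, the run has the law of the population chain, and $g_I=0$ with probability at most $e^{-ch}$. Repeated indices have probability at most $h^2/m$. Therefore

$$E\Phi\le E\|\bar g-E\bar g\|+m^{-c}.$$

Disjoint lists give independent functions. Suppose that $I$ and $I'$ share fewer than $\gamma h$ indices. If $g_I\ne0$, some update in $I$ uses an example absent from $I'$. Sum over the at most $2^h$ patterns of updates in $I$, and integrate over that example. This gives $E\langle g_I,g_{I'}\rangle\le2^h\sup f$.

The fraction of pairs sharing at least $\gamma h$ indices is at most $2^h(2h/m)^{\gamma h}$. Hence

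$$E\|\bar g-E\bar g\|_{L^2}^2\le C2^hh^2/m+\varepsilon_0^{-d}2^h(2h/m)^{\gamma h}\le m^{-1/2}.$$

The Cauchy–Schwarz inequality on $B(y,2h^2)$, together with the Gaussian tail outside it, gives $E\Phi\le m^{-c}$.

Changing one example changes $\Phi$ by at most $2h/m$. The bounded differences inequality [4] gives

$$\Pr(\Phi>E\Phi+m^{-1/4})\le\exp\big(-m^{1/2}/(2h^2)\big).$$

A union bound over $\mathcal Y$ finishes the proof. □

**Theorem 4.5.** *Let $\nu$ have a bounded density on $\mathbb R^d$ satisfying* (2.1)–(2.3). *There are $c,C>0$, depending only on $\nu$, such that for all large $m$, with probability at least $1-Cm^{-2}$, the perceptron algorithm on a sample $A$ of size $m$ has the following properties.*

(1) *It has a unique stationary distribution $\mu_A$, which has bounded support and a density.*

(2) *For each initial weight $w$, there is $c_{A,w}>0$ such that, for all large $n$,*

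$$c_{A,w}\,n^{-(m-d)/(2d)}\le\mathcal W_1\big(P_A^n(w,\cdot),\mu_A\big)\le n^{-m/(2d)+C}.$$

(3) *If $\mu$ is the stationary distribution for the population, then $\|\mu_A-\mu\|\le m^{-c}$.*

**Proof.** Part (1) is Lemma 4.2.

For the upper bound in (2), let $W$ start at $w$ and let $W'$ be stationary. Both stay in a fixed ball. Put $\ell=\lfloor n/(\log n)^2\rfloor$. By (4.2), we can choose a dyadic $\varepsilon\le n^{-m/(2d)+C}$ for which (4.1) applies at time $\ell$. From any two states in the ball, the laws after $\ell$ steps are then close in total variation once normal noise of scale $\varepsilon$ is added. We can therefore couple these steps so that the endpoints are within $C\varepsilon$ with probability at least $1/2$.

Repeat this in successive blocks until it succeeds, and afterwards present the same indices to both chains. Their difference stays constant unless $|W_t'\cdot z_i|\le CM\varepsilon$ for some $i$. By (4.3), outside an event of probability at most

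$$2^{-\lfloor n/\ell\rfloor}+(n+1)m(CM\varepsilon)^{1-C/m}\le n^{-m/(2d)+C},\tag{4.5}$$

the two weights at time $n$ are within $C\varepsilon$ and classify all examples alike. Since both are bounded, the upper bound follows. The estimate is uniform on bounded sets of initial weights.

For the lower bound, write the $i$th coordinate of $N_n$ as

$$\sum_{t<n}1_{\{I_{t+1}=i,\ W_t\cdot z_i\le0\}}.$$

By (4.5) and the Markov property, the covariance of two terms at distance $t$ is $O(t^{-2})$. Each coordinate therefore has variance $O(n)$, and $N_n$ lies within $O(\sqrt n)$ of its mean with probability at least $3/4$. The constants here may depend on $A$ and $w$.

Since $AN_n$ is bounded, the last $m-d$ coordinates determine $N_n$ up to boundedly many choices. Thus a set of $O(n^{(m-d)/2})$ points carries at least $3/4$ of the law of $W_n$. Let $r$ be a sufficiently small multiple of $n^{-(m-d)/(2d)}$. The $r$-neighborhood of this set has small volume, so by absolute continuity it has $\mu_A$-measure at most $1/2$. Every coupling moves mass at least $1/4$ over a distance at least $r$. This proves (2).

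For (3), stationarity and the second bound in (3.13), with $D=0$, give

$$\|\mu_A-\mu_A*G_{\varepsilon_0}\|\le C/n_0.$$

Let $W_0$ have law $\mu_A$. Lemma 2.1 gives $EV(W_0)\le C$, so $|W_0|<m$ except with probability $Ce^{-cm}$. On that event, let $y$ be the nearest point of $\mathcal Y$. Run the chains from $W_0$ and $y$ for $h$ steps with the same indices. Since $M\varepsilon_0^2\le n_0^{-L}$, stationarity and (3.12) show that they make the same updates except with probability $3hn_0^{-5}$.

A translation of length $\varepsilon_0^2$ changes $G_{\varepsilon_0}$ by at most $\varepsilon_0$ in $L^1$. Lemma 4.4 and Theorem 2.3 now give

$$\|(\mu_A-\mu)*G_{\varepsilon_0}\|\le Cm^{-c}+Ce^{-ch}EV(W_0)\le Cm^{-c}.$$

Finally, $\|\mu-\mu*G_{\varepsilon_0}\|\le C\varepsilon_0^c$. Decreasing $c$ proves (3). □

**Corollary 4.6.** *For a sample as in Theorem* 4.5 *and any initial weight, almost surely*

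$$\frac1n\sum_{t\le n}W_t\to\int w\,d\mu_A(w),\qquad \frac1n\sum_{t\le n}1_{\{W_t\cdot x\ge0\}}\to\mu_A\{w\cdot x\ge0\}\quad\text{for all }x.$$

*The limiting vote differs from $\mu\{w\cdot x\ge0\}$ by at most $m^{-c}$, uniformly in $x$.*

**Proof.** Let $g$ be Lipschitz. By (4.5), the average of $g(W_t)$ differs from $\int g\,d\mu_A$ by $O(1/n)$ in mean square. The Borel–Cantelli lemma gives almost sure convergence along the squares, and boundedness fills the gaps. Using countably many $g$, we find that the empirical distributions converge weakly to $\mu_A$. The claims follow from Theorem 4.5(1) and (3). □

## 5. Conclusions and Future Research

On a typical large non-separable sample, the unmodified perceptron forgets its initial weight. Its averaged and voted versions have deterministic limits, and its long-run votes are close to those obtained with unlimited fresh data. Reusing the sample does change the convergence. With fresh data it is geometric in total variation. With $m$ examples it fails in total variation, because $W_n$ is discrete, and its Wasserstein exponent is $m/(2d)+O(1)$.

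Some exceptional samples are unavoidable. If the examples have rational coordinates, the weights remain in one coset of a lattice. By the Cycling Theorem, each coset then carries a stationary distribution.

Several questions remain. We conjecture that the lower bound gives the exact exponent, $(m-d)/(2d)$. Our proof requires large $m$, and the compactness argument in Lemma 4.2 does not bound the time at which the final rate takes effect. The density assumption also excludes inputs with a constant threshold coordinate. For those inputs, that coordinate of the weight stays in a coset of the integers, and we expect a corresponding theorem on each coset.
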